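# How many non-recombinants does interval mapping need? Phase transitions of the likelihood ratio test for QTL effects in location and scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a backcross study, the individuals that do not recombine between two flanking markers keep the location-scale likelihood of a quantitative trait locus (QTL) bounded. Existing theory assumes that their number $m$ is proportional to the sample size $n$, which may fail when recombinants are selected for phenotyping. We give a Gaussian representation of the likelihood ratio test (LRT) that covers the whole range from bounded $m$ to $m=n$. The number of non-recombinants needed for a proper limit is determined exactly by the tail of the kernel, and is two per class for the usual kernels. The standard quadratic approximation of the LRT holds if and only if $m/\sqrt n\to\infty$. The normal kernel, and no other, has a second transition at $m\asymp n^{1/4}$. We identify all the limiting distributions, show that the error of the standard calibration changes sign as $m$ grows, and find the detection boundary. When $m\to\infty$ and $m/n\to0$, the estimated position of a weak QTL converges to the midpoint of the interval, wherever the QTL lies.

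## 1 Introduction

Interval mapping (Lander & Botstein, 1989) searches for a QTL between two typed markers. In a backcross without double recombination, the marker genotypes split the phenotypes into four independent samples,
$$
y_{ij}\overset{iid}{\sim}p_i=w_if_1+(1-w_i)f_2,\quad j=1,\dots,n_i,\qquad (w_1,\dots,w_4)=(1,\theta,1-\theta,0).\tag{1}
$$
Here $f_1$ and $f_2$ are the phenotype densities of the two QTL genotypes, and $\theta\in[0,1]$ is the unknown relative position of the QTL. There are $m=n_1+n_4$ non-recombinants, whose QTL genotype is known, and $k=n_2+n_3$ recombinants. Put $n=m+k$. The null hypothesis is $f_1=f_2$.

For normal densities with a common variance, Chen & Chen (2005) found the null limit of the LRT, and Zhang et al. (2008) represented it explicitly. Liu, Li, Liu & Pu (2025), hereafter LLLP, allowed both the location and the scale of a general kernel to differ. They showed that the LRT converges to the supremum of a $\chi^2_2$ process, with no penalty and no bound on the parameters. A single mixture sample behaves very differently. Its likelihood is unbounded, and its LRT diverges even when the scales are known (Hartigan, 1985).

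The difference is due to the non-recombinants, and LLLP assume that they form a fixed fraction of the sample. It is natural to ask how many are really needed. The question matters for design, because selective phenotyping deliberately favours recombinants (Darvasi, 1998). It is also delicate. The two recombinant groups have the same distribution at $\theta=1/2$, so they carry no first-order information about a QTL at the midpoint.

Several related problems have been studied. For one sample, Chen & Li (2009) and Chen, Li & Liu (2018) obtained limits of penalized EM-tests from higher-order expansions, and Manole & Ho (2020) studied the $n^{-1/8}$ rate in balanced normal mixtures. Our second- and fourth-order terms are the ones that occur in that work. Ekvall et al. (2026) gave conditions under which singular information at isolated values of a nuisance parameter leaves the form of an LRT limit unchanged. In (1) the singularity emerges gradually as $m/n\to0$, and it does change the limit. None of these results covers this situation.

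This paper makes four contributions. First, we find the sharp, finite number of non-recombinants that makes the unpenalized LRT well behaved, and give one representation that is valid for all larger $m$. Second, we derive every limit that arises when $m/n\to0$. Third, we obtain the local power and show that the estimated position collapses to the midpoint. Fourth, we compare the tails of the new limits with the standard one.

Section 2 states the results under the null and under local alternatives. Section 3 compares type I errors, and Section 4 is a discussion. The conditions and proofs are in the Appendix.

## 2 Main results

Let $f_h=f(\cdot\,;\mu_h,\sigma_h)$, where $f(y;\mu,\sigma)=\sigma^{-1}f\{(y-\mu)/\sigma\}$ and the kernel $f$ is known. The sample sizes are treated as fixed. Write $l_n=\sum_{i,j}\log p_i(y_{ij})$ and
$$
R_n=2\Big\{\sup l_n-\sup_{f_1=f_2}l_n\Big\},\qquad R_n^*=2\Big\{\sup_{\sigma_1=\sigma_2}l_n-\sup_{f_1=f_2}l_n\Big\}.
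$$
Both statistics are location-scale invariant, so we take the null density to be $f$.

We assume Conditions C1–C3 of the Appendix. They require $f$ to be positive and smooth with $f(y)\le C(1+|y|)^{-\beta}$ for some $\beta>1$, and
$$
|n_1-n_4|+|n_2-n_3|=o(n),\qquad \min(n_1,n_4)\ge\beta/(\beta-1).\tag{2}
$$
The first part of (2) expresses Mendelian symmetry. Nothing is assumed about $m/n$.

### 2.1 Asymptotic properties under the null

Let $A$ be the Fisher information for $(\mu,\sigma)$ at $(0,1)$. We index the family as $f_\vartheta$, with $\vartheta=A^{1/2}(\mu,(\sigma^2-1)/2)^\top$, and write
$$
\vartheta_1=a+\delta,\qquad\vartheta_2=a-\delta,\qquad t=2\theta-1 .
$$
The restriction $\sigma_1=\sigma_2$ says that $\delta$ is a multiple of the unit vector $u_0\propto A^{1/2}(1,0)^\top$.

Let $S$ and $H$ be the gradient and Hessian of $f_\vartheta/f$ at $\vartheta=0$. The components of $S$ are orthonormal in $L^2(f)$. The residuals of $\delta^\top H\delta/2$ after projection on $S$ span a space of dimension $d\le3$. Choose an orthonormal basis $U=(U_1,\dots,U_d)$ of this space, and write the residual as $q_0(\delta)\cdot U$.

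For a non-normal kernel, set $q=q_0$. For the standard normal kernel, let $U$ consist of the normalized Hermite polynomials of degrees 3 and 4. Then $u_0=(1,0)$, and we take
$$
q_0(\delta)=\Big(\sqrt3\,\delta_1\delta_2,\ \frac{3\delta_2^2}{\sqrt6}\Big),\qquad q(\delta)=\Big(\sqrt3\,\delta_1\delta_2,\ \frac{3\delta_2^2-\delta_1^4}{\sqrt6}\Big).
$$

With $S_{i\cdot}=\sum_jS(y_{ij})$, define
$$
X_n=(Z_{1n},Z_{2n},W_n)=\Big(\frac{S_{1\cdot}-S_{4\cdot}}{\sqrt m},\ \frac{S_{2\cdot}-S_{3\cdot}}{\sqrt k},\ \frac{\sum_{i,j}U(y_{ij})}{\sqrt n}\Big),
$$
where $0/0=0$. Let $X=(Z_1,Z_2,W)$ be standard normal in $\mathbb R^{4+d}$, with $Z_h=(Z_{h1},Z_{h2})$. Finally, put
$$
v_n(\delta,t)=\big(\sqrt m\,\delta,\ \sqrt k\,t\delta,\ \sqrt n\,q(\delta)\big),\qquad
\Psi_n(X)=\sup_{\delta\in\mathbb R^2,\,|t|\le1}\big\{2X\cdot v_n(\delta,t)-|v_n(\delta,t)|^2\big\}.
$$
Define $\Psi_n^*$ in the same way, with $\delta$ restricted to multiples of $u_0$.

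**Theorem 1.** *Assume C1–C3 and the null hypothesis.*

*(i) With probability tending to one, $l_n$ attains its supremum. The maximum likelihood estimators (MLEs) of $(\mu_h,\sigma_h)$ are consistent, and $v_n(\hat\delta,\hat t)=O_p(1)$.*

*(ii) We have $R_n=\Psi_n(X_n)+o_p(1)$ and*
$$\sup_x\big|P(R_n\le x)-P\{\Psi_n(X)\le x\}\big|\to0 .$$
*The same holds for $R_n^*$ and $\Psi_n^*$.*

*Moreover, the lower bound in (2) is sharp. The likelihood is unbounded if $n_1=1$. It is also unbounded if $f(y)\ge c(1+|y|)^{-\beta}$ for some $c>0$ and $1\le n_1<\beta/(\beta-1)$. The same applies to $n_4$.*

Thus two non-recombinants per class suffice for the normal, logistic and extreme-value kernels, however many recombinants there are. For the $t_\nu$ kernel the number is $\lceil1+1/\nu\rceil$. That two observations from each component bound a normal mixture likelihood is an old idea (see Policello, 1981). Theorem 1 shows that in (1) they also keep the LRT tight.

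We next describe the limits when $m/n\to0$. For a unit vector $u$ and finite $\kappa,\lambda\ge0$, let
$$
\begin{aligned}
G_\kappa(u)&=(u\cdot Z_2)^2+\sup_{s\in\mathbb R}\big\{2\kappa s\,u\cdot Z_1-\kappa^2s^2+2s^2\,W\cdot q_0(u)-s^4|q_0(u)|^2\big\},\\
B_\lambda&=\sup_{s\in\mathbb R}\big\{2\lambda sZ_{11}-\lambda^2s^2-2s^4W_2/\sqrt6-s^8/6\big\}.
\end{aligned}
$$
The variable $B_\lambda$ is needed only for the normal kernel. Set $G_\infty(u)=(u\cdot Z_1)^2+(u\cdot Z_2)^2$, $B_\infty=Z_{11}^2$ and $G_\kappa=\sup_{|u|=1}G_\kappa(u)$.

**Theorem 2.** *Assume C1–C3 and the null hypothesis. Suppose that $m/n\to0$, $m/n^{1/2}\to\kappa^2$ and $m/n^{1/4}\to\lambda^2$, where $\kappa,\lambda\in[0,\infty]$.*

*(i) If $f$ is not normal, then $R_n\overset d\to G_\kappa$ and $R_n^*\overset d\to G_\kappa(u_0)$.*

*(ii) If $f$ is normal, then $R_n^*\overset d\to Z_{21}^2+B_\lambda$, and*
$$
R_n\overset d\to\begin{cases}G_\kappa,&\kappa>0,\\ \max\{G_0,\ Z_{21}^2+W_1^2+B_\lambda\},&\kappa=0.\end{cases}
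$$

*(iii) For every kernel, the approximation*
$$
R_n=\sup_{|t|\le1}\frac{|\sqrt m\,Z_{1n}+t\sqrt k\,Z_{2n}|^2}{m+kt^2}+o_p(1)\tag{3}
$$
*holds if and only if $\kappa=\infty$.*

Equation (3) is the quadratic approximation of LLLP, with their recombination frequency $r$ replaced by $k/n$. The variable $G_\infty$ is the largest eigenvalue of $Z_1Z_1^\top+Z_2Z_2^\top$, and its law is the limit of theirs as $r\to1$.

Away from the critical rates, the maximization over $s$ is explicit:
$$
G_0(u)=(u\cdot Z_2)^2+\{W\cdot q_0(u)\}_+^2/|q_0(u)|^2,\qquad B_0=(-W_2)_+^2 .
$$
Hence the limit of $R_n^*$ changes from $\frac12\chi_1^2+\frac12\chi_2^2$ to $\chi_2^2$. The change occurs at $m\asymp n^{1/4}$ for the normal kernel and at $m\asymp n^{1/2}$ for all others. For the normal kernel, $R_n$ has five regimes. In the middle one, its limit is the maximum of $G_0$ and a dependent $\chi_3^2$ variable.

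### 2.2 Local power analysis

Consider any sequence of alternatives with positions $\theta_n=(1+t_n)/2$ and effects $\delta_n$ such that
$$
H_A^n:\quad \vartheta_{1n},\vartheta_{2n}\to0,\qquad |v_n(\delta_n,t_n)|^2=(m+kt_n^2)|\delta_n|^2+n|q(\delta_n)|^2\to\Gamma^2<\infty .
$$

**Theorem 3.** *Assume C1–C3 and $H_A^n$.*

*(i) We have $\sup_x\big|P(R_n\le x)-P[\Psi_n\{X+v_n(\delta_n,t_n)\}\le x]\big|\to0$.*

*(ii) Let $z_\alpha$ and $c_\alpha$ be the upper $\alpha$ quantiles of $N(0,1)$ and $\chi^2_7$. No level-$\alpha$ test has limiting power above $\Phi(\Gamma-z_\alpha)$. If $\Gamma>0$, the LRT calibrated by $\Psi_n(X)$ has limiting power at least $\Phi\{(\Gamma^2-c_\alpha)/(2\Gamma)\}$.*

The LRT therefore attains the optimal detection rate for every allocation allowed by (2). For a QTL at the midpoint and a non-normal kernel, this rate is $|\delta_n|\asymp\min(m^{-1/2},n^{-1/4})$. For a normal location effect at the midpoint it is $\min(m^{-1/2},n^{-1/8})$.

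Detecting the QTL does not mean locating it.

**Theorem 4.** *Assume C1–C3, $m\to\infty$ and $m/n\to0$. Then $\hat\theta\to1/2$ in probability, under the null and under every $H_A^n$.*

For example, take $\theta_n=0.9$ and $\delta_n=\delta_0/\sqrt n$. The limiting power is arbitrarily close to one when $|\delta_0|$ is large, yet $\hat\theta\to0.5$. The recombinants estimate the product $t\delta$ accurately. The likelihood then gains by inflating $\delta$ to fit noise and shrinking $t$ to compensate.

## 3 Comparison of type I errors

Suppose that $m/n\to0$ and that the critical value of LLLP is used with $r=k/n$. This value converges to the upper $\alpha$ quantile $x$ of $G_\infty$. If $R$ is the limit of $R_n$ in Theorem 2, the limiting type I error divided by $\alpha$ equals
$$
\varrho(x)=P(R>x)/P(G_\infty>x).
$$
We study this ratio analytically for small levels. Let $u_\varphi=(\cos\varphi,\sin\varphi)$ and $e(\varphi)=q_0(u_\varphi)/|q_0(u_\varphi)|$ for $0<\varphi<\pi$, and put
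$$
c_f=\frac1{2\pi^2}\int_0^\pi\!\!\int_{-\pi/2}^{\pi/2}\sqrt{\sin^2\psi+|e'(\varphi)|^2\cos^2\psi}\;d\psi\,d\varphi .
$$

**Theorem 5.** *Under the conditions of Theorem 2, the following hold as $x\to\infty$.*

| Kernel | Regime | Behaviour of $\varrho(x)$ |
|---|---|---|
| non-normal | $m\ll n^{1/2}$ | $\lim=c_f\le3/\pi$ |
| non-normal | $m\asymp n^{1/2}$ | $\liminf\ge2c_f$, which is at least $3/2$ for $t_\nu$ |
| normal | $m\ll n^{1/4}$ | $\lim=c_f+1/\pi\in(0.81,0.83)$ |
| normal | $n^{1/4}\lesssim m\ll n^{1/2}$ | $\liminf\ge c_f+2/\pi>1.13$ |
| normal | $m\asymp n^{1/2}$ | $\liminf\ge2c_f+2/\pi>1.63$ |

*In particular, for the normal and $t_\nu$ kernels and $m/n\to0$, we have $R_n\overset d\to G_\infty$ if and only if $m/\sqrt n\to\infty$.*

For these kernels and small $\alpha$, the standard calibration is first conservative, then liberal, and finally correct as $m$ increases.

## 4 Discussion

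The non-recombinants play three roles, and each needs a different number of them. A bounded number keeps the likelihood bounded and the LRT tight. Many more than $\sqrt n$ are needed for the quadratic approximation. No diverging number of order $o(n)$ lets the MLE locate a QTL on the detection boundary. Calibration by $\Psi_n(X)$ is asymptotically valid throughout, so a user need not decide which regime applies.

We have not run simulations, and Theorem 5 concerns small levels rather than a fixed level such as 5%. Theorem 4 assumes that only the flanking markers are typed. Designs in which one recombinant class is much larger than the other are not covered.

## Appendix

### Regularity conditions

**C1. (Tail)** For some $C>0$ and $\beta>1$, $0<f(y)\le C(1+|y|)^{-\beta}$ on $\mathbb R$.

**C2. (Smoothness)** The kernel is nine times continuously differentiable. Near $(0,1)$, each partial derivative of $\log f(y;\mu,\sigma)$ in $(\mu,\sigma)$ of order 1 to 9 is bounded by a function of $y$ with finite moments of all orders under $f$.

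**C3. (Design)** $n\to\infty$ and (2) holds.

The normal, logistic and extreme-value kernels satisfy C1 with $\beta=2$, and $t_\nu$ does with $\beta=\nu+1$. The derivatives in C2 are bounded by a polynomial in $|y|$. For the extreme-value kernel $\exp(-y-e^{-y})$ an extra factor $1+e^{-2y}$ is needed, and it has all moments. The matrix $A$ is always positive definite, since otherwise $\ell f$ would be constant for some nonzero affine function $\ell$.

### Four technical lemmas

Expectations, norms and inner products of functions are taken under $f$. Let $l_n^0=\sum_{i,j}\log f(y_{ij})$.

The first lemma uses Wald's compactification argument. As in Chen, Tan & Zhang (2008), we control the observations that fall near a degenerate component. A few non-recombinants take the place of their penalty.

**Lemma 1.** *Let $\mathcal N$ be an open neighbourhood of $(0,1)$. Under the null, with probability tending to one, the supremum of $l_n$ over parameters with $(\mu_h,\sigma_h)\notin\mathcal N$ for some $h$ is less than $l_n^0$.*

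*Proof.* Passing to subsequences, assume $n_i/n\to\pi_i$. Then $\pi_1=\pi_4$ and $\pi_2=\pi_3$. By C1, $E|\log f|<\infty$ and
$$
f(y;\mu,\sigma)\le\frac{C\sigma^{\beta-1}}{(\sigma+|y-\mu|)^{\beta}}\le\frac C{\sigma+|y-\mu|}.\tag{4}
$$

*Step 1: truncation.* Reserve $s_0=\lceil\beta/(\beta-1)\rceil$ observations from each of groups 1 and 4. Fix $T>1$. For every other observation use
$$
\log p_i\le\phi_{i,T}+\sum_{h=1}^2\log^+(f_h/T),\qquad \phi_{i,T}=\log\{T^{-1}+w_i(f_1\wedge T)+(1-w_i)(f_2\wedge T)\}.
$$
With probability $1-O(1/n)$, all observations are at least $n^{-3}$ apart. Then at most one is closer than $n^{-3}/2$ to $\mu_1$. Call it exceptional.

Add up the $s_0$ reserved terms $\log f_1$ of group 1 and, if there is an unreserved exceptional observation, its term $\log^+(f_1/T)$. For $\sigma_1\le1$, (4) bounds this sum by
$$
\{(\beta-1)(s_0-1)-1\}\log\sigma_1+O(\log n)\le O(\log n).
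$$
For $\sigma_1>1$ the sum is bounded above by a constant.

Each remaining term $\log^+(f_1/T)$ is at most $\log^+[C/\{T\max(|y-\mu_1|,n^{-3}/2)\}]$. This function of $y$ has mean at most $2C^2/T$ and total variation $O(\log n)$. The empirical distribution function is uniformly within $O_p(n^{-1/2})$ of the true one. Integration by parts therefore bounds the sum of these terms by $2C^2n/T+O_p(\sqrt n\log n)$, uniformly in $\mu_1$.

The same argument applies to $f_2$. Since $\phi_{i,T}$ is bounded, we obtain, uniformly in the parameters,
$$
l_n\le\sum_{i,j}\phi_{i,T}(y_{ij})+4C^2n/T+o_p(n).
$$

*Step 2: compactification.* Let $(\mu,\sigma)$ range over $[-\infty,\infty]\times[0,\infty]$, with density zero on the boundary. By (4), at each parameter value $\phi_{i,T}(y)$ is continuous in the parameters for almost every $y$. The uniform law of large numbers gives
$$
(l_n-l_n^0)/n\le F_T+4C^2/T+o_p(1),\qquad F_T=\sum_{i:\pi_i>0}\pi_iE\log\{(T^{-1}+p_i)/f\}.
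$$
The function $F_T$ is continuous, because $Ep_i\le C$ gives uniform integrability. As $T\to\infty$ it decreases to $F_\infty=\sum_{\pi_i>0}\pi_iE\log(p_i/f)$.

Step 3 shows that $F_\infty<0$ unless $f_1=f_2=f$. The increasing open sets $\{F_T<0\}$ therefore cover the compact parameter set under consideration, so some $F_{T_0}$ has a negative maximum on it. Taking $T\ge T_0$ large enough proves the lemma.

*Step 3: identification.* By Jensen's inequality, $F_\infty\le0$, with equality only if $p_i=f$ whenever $\pi_i>0$. Equality thus implies $(f_1+f_2)/2=f$. In that case both densities are proper, and $Y\sim f$ has the same law as $\mu_I+\sigma_IY$, where $I$ is uniform on $\{1,2\}$ and independent of $Y$.

Suppose that $\sigma_1\ne1$, and let $y_0$ be the fixed point of $y\mapsto\mu_1+\sigma_1y$. The distribution function of $Y$ is strictly increasing, so evaluating the identity at $y_0$ shows that the second map also fixes $y_0$. Hence $\log|Y-y_0|$ and $\log|Y-y_0|+\log\sigma_I$ have the same law. Comparing characteristic functions near zero gives $\log\sigma_I=0$, a contradiction. So $\sigma_1=1$, and likewise $\sigma_2=1$. The same comparison for $Y$ and $Y+\mu_I$ gives $\mu_1=\mu_2=0$. ∎

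Let $P_\vartheta$ be the Taylor polynomial of degree 8 of $f_\vartheta/f-1$. Its coefficients span a finite-dimensional space $V$ of functions with all moments. These functions have mean zero. Indeed, by scaling, the $L^1$ norms of the parameter derivatives of $f_\vartheta$ are locally bounded, so Fubini's theorem allows us to differentiate $\int f_\vartheta=1$. Put
$$
g_\pm=(P_{a+\delta}\pm P_{a-\delta})/2,\qquad b=E(g_+S),\qquad\varepsilon=|a|+|\delta|,\qquad\Delta=|b|+|q(\delta)| .
$$
Since $b=a+O(\varepsilon^2)$, the map $(a,\delta)\mapsto(b,\delta)$ is a diffeomorphism near zero.

**Lemma 2.** *If $f$ is not normal, then $q_0(\delta)\ne0$ for $\delta\neq0$. For every kernel, as $\varepsilon\to0$,*
$$
g_-=\delta\cdot S+O(\varepsilon|\delta|),\qquad g_+=b\cdot S+q(\delta)\cdot U+O(\varepsilon\Delta),\qquad\varepsilon^4=O(\Delta).
$$

*Proof.* The expansion of $g_-$ holds because $g_-$ is odd in $\delta$.

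Suppose that $q_0(\delta)=0$ for some $\delta\ne0$. Along a line in the $(\mu,\sigma)$ plane, the first two derivatives of the density at $(0,1)$ are $-(\ell f)'$ and $(\ell^2f)''$, where $\ell$ is affine in $y$. A change of parameters alters the second derivative only by a first derivative. Hence $(\ell^2f)''=(\ell_1f)'$ for affine functions $\ell\neq0$ and $\ell_1$.

It follows that $(\ell^2f)'-\ell_1f$ is constant. This function is integrable after division by $1+|y|$, so the constant is zero. If $\ell$ is constant, then $f'/f$ is affine and $f$ is normal. Otherwise let $y_0$ be the zero of $\ell$, so that $(y-y_0)^2f'=\{c_1+c_2(y-y_0)\}f$. Letting $y\to y_0$ gives first $c_1=0$ and then $c_2=0$. So $f$ is constant, which is impossible.

*Non-normal kernels.* We now have $|q(\delta)|\asymp|\delta|^2$, so $|a|+|\delta|^2=O(\Delta)$. Moreover, $g_+-b\cdot S=q_0(\delta)\cdot U+O(|a|^2+\varepsilon^3)$. Both remaining claims follow.

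*The normal kernel.* For $|\delta_1|\le1$,
$$
|\delta_1\delta_2|+\delta_2^2+\delta_1^4\lesssim|q(\delta)|.\tag{5}
$$
Indeed, if $3\delta_2^2\notin[\delta_1^4/2,2\delta_1^4]$, the second coordinate of $q$ controls $\delta_2^2+\delta_1^4$. Otherwise $|\delta_1\delta_2|\gtrsim|\delta_1|^3\ge\delta_1^4\gtrsim\delta_2^2$.

Write $g_+=\sum_{j\ge1}\gamma_j\mathrm{He}_j$ in monic Hermite polynomials, which have norms $\sqrt{j!}$. Then $\gamma_j$ is the coefficient of $z^j$ in
$$
\exp(a_1z+a_2z^2/\sqrt2)\cosh(\delta_1z+\delta_2z^2/\sqrt2),
$$
with the monomials of degree above 8 in $(a,\delta)$ deleted. The first four coefficients of the logarithm of this function are
$$
K_1=a_1,\quad K_2=\frac{a_2}{\sqrt2}+\frac{\delta_1^2}2,\quad K_3=\frac{\delta_1\delta_2}{\sqrt2},\quad K_4=\frac{3\delta_2^2-\delta_1^4}{12}.
$$
Thus $b=(K_1,\sqrt2(K_2+K_1^2/2))$, and $|K_1|+|K_2|\asymp|b|$. Also $\gamma_j=K_j+O(\varepsilon|b|)$ for $j=3,4$, and $q=(\sqrt6K_3,\sqrt{24}K_4)$.

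For $j\ge5$, $\gamma_j$ is a combination of monomials $K_1^iK_2^{i'}\delta_1^l\delta_2^{l'}$ with $l+l'$ even and $i+2i'+l+2l'=j$. Each is a proper multiple of one of $K_1$, $K_2$, $\delta_1\delta_2$, $\delta_2^2$ and $\delta_1^4$, so it is $O(\varepsilon\Delta)$ by (5). Finally, (5) and $|a|\lesssim|b|+\delta_1^2$ give $\varepsilon^4=O(\Delta)$. ∎

**Lemma 3.** *Let $\varepsilon_n\to0$ and $Z_{0n}=n^{-1/2}\sum_iS_{i\cdot}$. Under the null, uniformly in $\varepsilon\le\varepsilon_n$ and $|t|\le1$, with $v=v_n(\delta,t)$,*
$$
2(l_n-l_n^0)=2\sqrt n\,b\cdot Z_{0n}-n|b|^2+2X_n\cdot v-|v|^2+o_p(1+n|b|^2+|v|^2).\tag{6}
$$

*Proof.* Let $(\tau_1,\dots,\tau_4)=(1,t,-t,-1)$. The Taylor polynomial of degree 8 of $p_i/f-1$ in $(a,\delta)$ is $D_i=g_++\tau_ig_-$. The derivatives of $\log p_i$ are polynomials in $w_if_1/p_i\in[0,1]$ and the derivatives of $\log f_1$ and $\log f_2$. By C2 and Taylor's theorem,
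$$
\Big|\log(p_i/f)-\sum_{l=1}^8(-1)^{l-1}D_i^l/l\Big|\le\varepsilon^9M(y),\qquad EM<\infty ,
$$
because the two functions on the left have the same Taylor polynomial of degree 8.

Define $\xi_i\in V$ by $\sum_jD(y_{ij})=\sqrt{n_i}\langle\xi_i,D\rangle$ for $D\in V$, with $\xi_i=0$ if $n_i=0$. Then $\xi_i=O_p(1)$. Apply the inequalities of Chebyshev and Markov to products of basis functions of $V$. Whether or not $n_i\to\infty$, this gives
$$
\sum_j\log\frac{p_i}f(y_{ij})=\sqrt{n_i}\langle\xi_i,D_i\rangle-\frac{n_i}2\|D_i\|^2+O_p\big(\sqrt{n_i}\|D_i\|^2+n_i\|D_i\|^3+n_i\varepsilon^9\big)\tag{7}
$$
uniformly. By Lemma 2, the remainder is $o_p(1+n_i\|D_i\|^2+n\Delta^2)$.

By (2), $(n_1-n_4)^2\le m|n_1-n_4|=o(mn)$, and similarly $(n_2-n_3)^2=o(kn)$. Hence $\sum_in_i\tau_i=o\{\sqrt{n(m+kt^2)}\}$ uniformly in $t$, and
$$
\sum_in_i\|D_i\|^2=\{n\|g_+\|^2+(m+kt^2)\|g_-\|^2\}\{1+o(1)\}.
$$
Also $\sum_i\sqrt{n_i}\,\xi_i=O_p(\sqrt n)$ and $\sum_i\tau_i\sqrt{n_i}\,\xi_i=O_p(\sqrt{m+kt^2})$. Summing (7) and inserting Lemma 2 gives (6). ∎

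The last lemma is a form of the tube method of Hotelling (1939) and Weyl (1939). For a subset $\mathcal M$ of the unit sphere in $\mathbb R^{4+d}$, let
$$Q(\mathcal M,x)=P\Big(\sup_{v\in\mathcal M}X\cdot v>\sqrt x\Big)\Big/P(\chi_3^2>x).$$
A *patch* is a smooth map from a closed rectangle into the sphere.

**Lemma 4.** *(a) Let $\mathcal M_x$ be the union of the images of a fixed finite number of patches, at mutual distances at least $x^{-2/5}$. Suppose that each patch converges in $C^2$ to an embedding as $x\to\infty$, and that the limiting areas sum to $\mathcal A$. Then $Q(\mathcal M_x,x)\to\mathcal A/(4\pi)$.*

*(b) The same limit holds for a fixed finite union of patches of total area $\mathcal A$ if, off finitely many axis-parallel segments, they are injective immersions with disjoint images.*

*Proof.* The event says that $|X|^2>x$ and that $X/|X|$ lies in the tube of angular radius $\rho=\arccos(\sqrt x/|X|)$ about the set. The direction $X/|X|$ is uniform and independent of $|X|$. For a great 2-sphere, which has area $4\pi$, the event has probability exactly $P(\chi^2_3>x)$. The range $|X|^2>x+\log^2x$ has probability $o\{P(\chi_3^2>x)\}$, so we may assume $\rho\le x^{-1/2}\log x$.

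In (a), the tubes about different patches are then disjoint. In normal coordinates, each has volume $\{1+o(1)\}\,\omega\rho^{d+1}$ times its area, where $\omega$ is the volume of the unit ball in $\mathbb R^{d+1}$. The $C^2$ convergence makes this uniform. Comparison with the great 2-sphere proves (a).

In (b), remove strips of total area $\eta$ around the segments and apply (a) to the rest. For small $\rho$, the strips are covered by $O(\eta\rho^{-2})$ squares of side $\rho$. The tubes about their images therefore have volume $O(\eta\rho^{d+1})$. Let $\eta\to0$. ∎

### Proof of Theorem 1

*Proof of Part (i).* Lemma 1 gives existence and consistency of the MLEs, in the full model and in both submodels. Choose $\varepsilon_n\to0$ so slowly that $n^{1/8}\varepsilon_n\to\infty$ and the MLEs satisfy $\varepsilon\le\varepsilon_n$ with probability tending to one. At an MLE the left side of (6) is nonnegative, so $n|\hat b|^2+|v_n(\hat\delta,\hat t)|^2=O_p(1)$.

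*Proof of Part (ii).* By (6) and Part (i),
$$2(\sup l_n-l_n^0)\le|Z_{0n}|^2+\Psi_n(X_n)+o_p(1).$$
Conversely, the supremum defining $\Psi_n(X_n)$ may be restricted to $|v_n|\le2|X_n|$. Since $q(\delta)\to0$ forces $\delta\to0$, Lemma 2 and (5) show that $\delta=O_p(n^{-1/8})$ on this set. Take a near-maximizer $(\delta,t)$ and choose $a$ so that $b=Z_{0n}/\sqrt n$. By (6), this point attains the upper bound up to $o_p(1)$.

With $\delta=0$, the same argument gives $|Z_{0n}|^2+o_p(1)$ for the null model. Hence $R_n=\Psi_n(X_n)+o_p(1)$.

Let $\mathcal C_n$ be the range of $v_n$. Then
$$
\Psi_n(X)=|X|^2-\operatorname{dist}^2(X,\mathcal C_n).\tag{8}
$$
These functions are convex, lie between $0$ and $|X|^2$, and are equi-Lipschitz on bounded sets. Along subsequences we may assume that $\Psi_n\to\Psi$ locally uniformly, that $m/n$ converges, and that each of $m$ and $k$ is constant or diverges.

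If both diverge, then $X_n\overset d\to X$ by the central limit theorem, since the three blocks are uncorrelated. If $m$ or $k$ is constant, the corresponding block of $v_n$ vanishes in the limit on bounded parts of $\mathcal C_n$, so $\Psi$ does not depend on that block. In all cases $R_n$ and $\Psi_n(X)$ both converge in law to $\Psi(X)$.

This limit has no atoms. For $c>0$, the set $\{\Psi=c\}$ lies in the boundary of a convex set. Taking $t=1$ and $\delta=O(n^{-1/2})$ shows that $\Psi(X)$ dominates a chi-square variable, which excludes an atom at zero. Pólya's theorem gives the uniform convergence. The proof for $R_n^*$ is the same, with $\delta$ restricted to a line.

*Proof of sharpness.* Take $\theta=1/2$, $f_2=f$ and $\mu_1=y_{11}$, and let $\sigma_1\to0$. The contribution of groups 2–4 is bounded below. Group 1 contributes at least $\{(\beta-1)(n_1-1)-1\}\log\sigma_1+O(1)$, which tends to infinity. ∎

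### Proof of Theorem 2

*Proof of Parts (i) and (ii).* By (8), it suffices to find a set $\mathcal C$ whose points are limits of points of $\mathcal C_n$, and which contains all subsequential limits of such points. Write $\delta=|\delta|u$ with $|u|=1$. In each construction below, $\sqrt k|\delta|\to\infty$. The choice $t=\zeta/(\sqrt k|\delta|)$ is then admissible and makes the middle block equal to $\zeta u$, for any real $\zeta$. Points with $s=0$ or $z=0$ are obtained by closure.

*Case $\kappa=\infty$.* If $\sqrt m\,\delta$ is bounded, then $\sqrt n\,q(\delta)=O(\sqrt n/m)\to0$. Taking $\delta=zu/\sqrt m$ shows that
$$\mathcal C=\{(zu,\zeta u,0):z,\zeta\in\mathbb R,\ |u|=1\}.$$

*Case $0<\kappa<\infty$, or $\kappa=0$ with $f$ non-normal.* If $v_n$ is bounded, then $\delta=O(n^{-1/4})$, so $\sqrt n\{q(\delta)-q_0(\delta)\}\to0$. Taking $\delta=sn^{-1/4}u$ shows that $\mathcal C$ equals
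$$
\mathcal E_\kappa=\{(\kappa su,\ \zeta u,\ s^2q_0(u)):s,\zeta\in\mathbb R,\ |u|=1\}.
$$

*Case $\kappa=0$ with $f$ normal.* All points of $\mathcal E_0$ are attained as before. Consider a convergent sequence of points of $\mathcal C_n$ whose directions $u$ also converge. If the limiting direction is not $\pm u_0$, then (5) gives $\delta=O(n^{-1/4})$, and the limit is in $\mathcal E_0$.

Otherwise $\delta_2=o(\delta_1)$. Since $\sqrt n\,\delta_1\delta_2$ is bounded, $\sqrt n\,\delta_2^2\to0$. The limit then belongs to
$$
\mathcal F_\lambda=\{(\lambda su_0,\ \zeta u_0,\ w,\ -s^4/\sqrt6)\}\ \text{ if }\lambda<\infty,\qquad
\mathcal F_\infty=\{(zu_0,\ \zeta u_0,\ w,\ 0)\}\ \text{ if }\lambda=\infty,
$$
where $s,z,\zeta,w$ range over $\mathbb R$. To attain these points, take $\delta_1=sn^{-1/8}$ or $\delta_1=z/\sqrt m$ respectively, and $\delta_2=w/(\sqrt{3n}\,\delta_1)$. Then $\delta_2=o(\delta_1)$, because $\sqrt n\,\delta_1^2\to\infty$. Thus $\mathcal C=\mathcal E_0\cup\mathcal F_\lambda$.

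Maximizing $2X\cdot v-|v|^2$ over $v\in\mathcal C$ gives the stated limits of $R_n$. For $R_n^*$ and a non-normal kernel, restrict $u$ to $\pm u_0$. For $R_n^*$ and the normal kernel we have $\delta_2=0$, and for every $\kappa$ the limit set is the part of $\mathcal F_\lambda$ with $w=0$.

*Proof of Part (iii).* The supremum in (3) is $\Psi_n(X_n)$ with the third block of $v_n$ deleted. If $\kappa=\infty$, that block is negligible, and (3) holds.

If $\kappa<\infty$, then $\mathcal C$ contains a point $v$ with nonzero third block, and $R_n\ge2X_n\cdot v-|v|^2-o_p(1)$. The supremum in (3) is at most $|Z_{1n}|^2+|Z_{2n}|^2$. Now $W_n$ is asymptotically normal and asymptotically independent of the tight pair $(Z_{1n},Z_{2n})$. Hence $R_n$ exceeds that supremum by at least one with probability bounded away from zero. ∎

### Proof of Theorem 3

*Proof of Part (i).* Transform the data by $y\mapsto(y-\mu_0)/c$. At $\vartheta_1=\vartheta_2=0$ and $(\mu_0,c)=(0,1)$, the derivative of the transformed $b$ in $(\mu_0,c)$ is $-A^{1/2}$. By the implicit function theorem, some $(\mu_0,c)\to(0,1)$ makes $b=0$.

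This transformation leaves $R_n$ and $\hat\theta$ unchanged. It multiplies $\delta_n$ by $I+o(1)$. For the normal kernel it multiplies the coordinates of $q(\delta_n)$ by $c^{-3}$ and $c^{-4}$, and for other kernels it changes $q(\delta_n)$ by $o(|\delta_n|^2)=o(|q(\delta_n)|)$. So $v=v_n(\delta_n,t_n)$ changes by $o(1)$.

By (6), the log-likelihood ratio of the transformed alternative is $X_n\cdot v-|v|^2/2+o_p(1)$ under the null. The alternative is therefore contiguous. Along the subsequences in the proof of Theorem 1, refined so that $v$ converges, Le Cam's third lemma (van der Vaart, 1998, Chapter 6) shifts $X$ by $\lim v$. This proves (i).

*Proof of Part (ii).* The upper bound is the Neyman–Pearson bound for this likelihood ratio. Since $\Psi_n(X)\le|X|^2$ and $d\le3$, the critical value is at most $c_\alpha$. The lower bound follows from $\Psi_n(X+v)\ge|v|^2+2X\cdot v$. ∎

### Proof of Theorem 4

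By the invariance and contiguity just shown, it suffices to treat the null. Fix $\eta>0$ and work on the event $\{|\hat t|\ge\eta\}$. By the proof of Theorem 1(i), $\hat\delta$ and $\hat a$ are $O_p(n^{-1/2})$ on this event. The first and third blocks of $v_n(\hat\delta,\hat t)$ are thus $o_p(1)$.

Use (6) to compare the MLE with the point $t=1$, $\delta=Z_{2n}/\sqrt k$, $b=Z_{0n}/\sqrt n$. This gives
$$
\sqrt k\,\hat t\hat\delta=Z_{2n}+o_p(1).
$$
For $a,\delta=O_p(n^{-1/2})$, equation (7) reduces to
$$
\sum_j\log\frac{p_i}f(y_{ij})=(a+\tau_i\delta)\cdot S_{i\cdot}-\frac{n_i}2|a+\tau_i\delta|^2+O_p(n^{-1/2}).
$$
Let $s=\pm1$ be the sign of $\hat\delta\cdot Z_{1n}$, and replace $(\hat a,\hat\delta,\hat t)$ by $(\hat a,2s\hat\delta,s\hat t/2)$. The product $t\delta$ is unchanged, and hence so are the leading terms of groups 2 and 3. The increase in $l_n$ is
$$
\sqrt m\,(2s-1)\,\hat\delta\cdot Z_{1n}+O_p(m/n+n^{-1/2})\ \ge\ \sqrt{m/n}\,\{|Z_{1n}\cdot Z_{2n}|-o_p(1)\}.
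$$
Here we used $|\hat t|\le1$, $m\to\infty$ and $m/n\to0$. The right side is positive with probability tending to one, whereas the MLE cannot be improved. Therefore $P(|\hat t|\ge\eta)\to0$. ∎

### Proof of Theorem 5

*Conical limits.* If $\mathcal C$ is a cone with spherical section $\mathcal M$, then $R>x$ exactly when $\sup_{v\in\mathcal M}X\cdot v>\sqrt x$. The relevant sections are as follows.

- For $G_\infty$, the section is $(u_\varphi\cos\psi,\,u_\varphi\sin\psi,\,0)$ with $0\le\varphi\le\pi$ and $0\le\psi\le2\pi$. Its area is $2\pi^2$.
- For $\mathcal E_0$, it is $(0,\,u_\varphi\sin\psi,\,e(\varphi)\cos\psi)$ with $0\le\varphi\le\pi$ and $|\psi|\le\pi/2$, up to closure. Its area is $2\pi^2c_f$. Off the edges and the line $\psi=0$, this map is an injective immersion with nonzero fourth coordinate.
- For $\mathcal F_0$ and $\mathcal F_\infty$, the sections are a hemisphere and a sphere, with areas $2\pi$ and $4\pi$. Their fourth coordinate is zero.

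Lemma 4(b) now gives $\varrho(x)\to c_f$ for a non-normal kernel with $\kappa=0$. For the normal kernel with $\kappa=0$, it gives the limit $c_f+1/\pi$ if $\lambda=0$ and $c_f+2/\pi$ if $\lambda=\infty$.

*Critical limits.* If $\sqrt x\,v\in\mathcal C$, $|v|=1$ and $X\cdot v>\sqrt x$, then $R>x$. We apply Lemma 4(a) to patches of such $v$. In each patch, $|\zeta|$ is chosen to make $|v|=1$. The parameters range over finitely many disjoint closed rectangles, which can nearly exhaust the open domains given below.

For $\mathcal E_\kappa$ with $0<\kappa<\infty$, let $0<\varphi<\pi$ and $0<|\psi|<\pi/2$. Take $u=u_\varphi$ and $s^2|q_0(u)|=\sqrt x\cos\psi$, and give $\zeta$ the sign of $\psi$. The two signs of $s$ give two patches whose first blocks are at a distance of order $x^{-1/4}$. Both converge smoothly to the section of $\mathcal E_0$. The total area approaches $4\pi^2c_f$, so $\liminf\varrho\ge2c_f$.

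For the normal kernel there are further patches in $\mathcal E_\kappa$. Take
$$su=\big(z\sqrt x/\kappa,\ \kappa w/(\sqrt3z)\big),\qquad z\ne0,\quad z^2+w^2<1 .$$
Then $s^2q_0(u)=(w\sqrt x,O(1))$, and $v$ converges smoothly to $(zu_0,\pm\sqrt{1-z^2-w^2}\,u_0,w,0)$. These patches add area $4\pi$, so $\liminf\varrho\ge2c_f+2/\pi$.

For $\mathcal F_\lambda$ with $0<\lambda<\infty$, fix the last two coordinates of $v$ in the open lower half-disc. Then $|s|\asymp x^{1/8}$. The two signs of $s$ give patches at a distance of order $x^{-3/8}$, each converging to the section of $\mathcal F_0$. Together with $\mathcal E_0$, they give $\liminf\varrho\ge c_f+2/\pi$.

*Bounds on $c_f$.* For a non-normal kernel, $e$ is a closed spherical curve. For almost every $W$, the function $W\cdot q_0(u_\varphi)$ is a nonzero trigonometric polynomial of degree at most one in $2\varphi$. It has at most two zeros in $[0,\pi)$. By Crofton's formula, the length $L$ of $e$ is $\pi$ times the mean number of zeros, so $L\le2\pi$. Bounding the integrand of $c_f$ by $|\sin\psi|+|e'|\cos\psi$ gives
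$$c_f\le(2\pi+2L)/(2\pi^2)\le3/\pi .$$

For $t_\nu$, the identity $\nu f''+(y^2f)''=(1-\nu)(yf)'$ shows that $e$ takes antipodal values in the location and scale directions. Hence $L=2\pi$, and Jensen's inequality gives
$$
c_f\ge\frac1{2\pi}\int_{-\pi/2}^{\pi/2}\sqrt{\sin^2\psi+4\cos^2\psi}\,d\psi\ge\frac1{2\pi}\int_{-\pi/2}^{\pi/2}(\sin^2\psi+2\cos^2\psi)\,d\psi=\frac34 .
$$

For the normal kernel, $e(\varphi)\propto(\sqrt2\cos\varphi,\sin\varphi)$, so $|e'|=\sqrt2/(1+\cos^2\varphi)$. On $(0,\pi)$ this has mean $1$ and mean square $3/(2\sqrt2)$. The inequalities of Jensen and Cauchy–Schwarz give
$$\tfrac12\le c_f\le\tfrac12\big\{\tfrac12+\tfrac3{4\sqrt2}\big\}^{1/2}<0.508 .$$

These bounds complete the table. For the normal and $t_\nu$ kernels, they show that every limit with $\kappa<\infty$ differs in law from $G_\infty$. The last assertion follows by passing to subsequences. ∎
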